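# LIMITS OF FEW-ROUND AGGREGATION FOR PRIVACY-PRESERVING DISTRIBUTED LINEAR CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Research consortia often learn a classifier by merging differentially private summaries from $N$ sites with $m$ records each, helped by $m_0$ public records. We determine what this can achieve in the worst case. For data separable with margin $\gamma$ in dimension at least $\gamma^{-2}$, the minimax error of one-round $(\epsilon,\delta)$-private protocols is $\min\{1,1/(\gamma^2n_{\rm eff})\}$ up to logarithmic factors, where $n_{\rm eff}=m_0+m\min\{1,\epsilon\sqrt N\}$. This assumes $\epsilon<1$, polynomially small $\delta>0$, and $\ln(2N)\le c\gamma^{-1/2}$. Sites beyond the first $1/\epsilon^2$ therefore bring at most a polylogarithmic gain. The same ceiling holds for any fixed number $R$ of rounds when $\ln(2N)\le c_R\gamma^{-1/(2R)}$. In particular, no constant number of rounds lets locally private protocols learn large-margin classifiers to small error from polynomially many samples, which answers the constant-round case of a question of Dagan and Feldman. We also give lower bounds for the hinge loss and, for one round of pure privacy without a margin, for an aggregator that knows the feature distribution.

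***Index Terms*—** distributed learning, classification, differential privacy, public data, minimax lower bounds

## 1. INTRODUCTION

Medical studies are often spread over many small sites that cannot share their records. The sites collaborate in the hope of learning as if their data were pooled. A popular design has each site release one differentially private [3] classifier, which an aggregator merges with the others. Xie, Plis and Sarwate [1], following [2], analyzed the *feature method*, in which the aggregator fits the merging weights on a small public data set. It clearly outperformed averaging in their private experiments. Their error bound, however, contains a term that does not vanish as the data sets grow, and they left the dependence on the number of sites open.

Averaging non-private local estimates is known to leave a bias that depends on the site size [6], and weighting by server data has been studied recently [7]. Such analyses do not exclude better aggregation rules. With enough interaction, private sites do gain polynomially in $N$ [8], and the lower bounds of [8, 9] decay accordingly. Lower bounds for few rounds have been proved for restricted algorithms or limited communication [10, 11].

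The closest work treats sites with one record. Daniely and Feldman [12] proved lower bounds for one-round learning of linear classifiers in terms of margin complexity, and gave an efficient learner that uses a margin and knowledge of the feature distribution. Dagan and Feldman [13] showed that, without that knowledge, one round needs $\exp(\gamma^{-2/5+o(1)})$ sites. They asked whether a small number of rounds is enough. These results do not cover sites that can train a classifier on their own, or an aggregator with labeled data.

In this paper we bound every protocol in the setting of [1], whatever the sites send. In the worst case, and up to logarithmic factors, collaboration removes the privacy noise but does not enlarge the sample. The better of two simple rules, averaging and using only the public data, is nearly optimal. Any fixed number of further rounds leaves this ceiling in place.

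Our hard distributions hide the labels behind a chain of random linear masks, and a protocol can remove only one mask per round. Hiding a label behind a key goes back to [14], and hiding it by moment matching comes from [13, 15]. The new ingredients are a masking lemma that tolerates several records per site and a way of nesting masks that preserves a margin.

## 2. PROBLEM MODEL AND DEFINITIONS

There are $N$ sites. Site $i$ holds a set $D_i$ of $m\ge1$ records $(x,y)\in\mathbb R^d\times\{-1,+1\}$, and there is a public set $D_0$ of $m_0\ge0$ records. All records are drawn independently from an unknown distribution $\mathcal P$. The error of a classifier $h$ is $\mathrm e(h)=\mathcal P(h(x)\ne y)$. A vector $f$ predicts $+1$ if $f^\top x>0$ and $-1$ otherwise. We say that $\mathcal P$ has *margin* $\gamma$ if, for some unit vector $w$, almost surely $\|x\|\le1$ and $yw^\top x\ge\gamma$.

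An *$R$-round protocol* first gives $D_0$ and a shared random string to all parties. In each round the sites simultaneously broadcast messages from a countable set. A message may depend on the site's data, its private coins and all earlier messages, so records can be reused. The aggregator then outputs any classifier, linear or not.

The protocol is *$(\epsilon,\delta)$-private* if, for every fixed $D_0$ and shared string, the transcript $T$ satisfies
$$\mathbb P(T\in F)\le e^\epsilon\,\mathbb P'(T\in F)+\delta\tag{1}$$
for all events $F$. Here $\mathbb P$ and $\mathbb P'$ correspond to inputs that differ in one record at one site. The feature method is a one-round protocol. A trusted aggregator and secure computation are outside the model.

Let $\mathcal E_R$ be the smallest worst-case expected error of a private $R$-round protocol over distributions with margin $\gamma$. Throughout, $0<\epsilon<1$, $L=\ln(2N)$, and $c,C$ are positive absolute constants that may change from line to line. We write TV for total variation distance, $\langle t\rangle$ for the point mass at $t$, and $\|\beta\|$ for the total variation norm of a signed measure.

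## 3. AGGREGATION METHODS AND THEIR LIMITS

Let $\ell$ be the Huber loss: $\ell(z)=0$ for $z\ge1$, $(1-z)^2/2$ for $0\le z\le1$, and $1/2-z$ for $z\le0$. Algorithm 1 is averaging with output perturbation [5, 16]. Its regularization is tuned to the noise that remains after averaging.

---
**Algorithm 1** Tuned average method

1. Set $\Lambda=\frac1m\max\Big\{1,\frac{23\sqrt{\ln(2/\delta)\ln(2m)}}{\epsilon\sqrt N}\Big\}$ and $\sigma=\frac{4\sqrt{\ln(2/\delta)}}{\epsilon\Lambda m}$.
2. Site $i$ computes $f_i=\operatorname{argmin}_f\frac1m\sum_{(x,y)\in D_i}\ell(yf^\top x)+\frac\Lambda2\|f\|^2$.
3. Site $i$ sends $f_i+\mathcal N(0,\sigma^2I)$, rounded to a grid so that it moves by less than $1/4$.
4. **Output** the average of the messages.

---

The *public-only* rule applies step 2 to $D_0$, with $m_0$ in place of $m$ and $\Lambda=1/m_0$.

**Theorem 1. (One round)** *Let $d\ge\gamma^{-2}$, $L\le c\gamma^{-1/2}$ and $0<\delta\le c\epsilon^2/N^3$. With $n_{\rm eff}=m_0+m\min\{1,\epsilon\sqrt N\}$,*
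$$c\min\Big\{1,\frac1{\gamma^2L^4n_{\rm eff}}\Big\}\le\mathcal E_1\le\frac{C\sqrt{\ln(2/\delta)\ln(2m)}}{\gamma^2n_{\rm eff}}.\tag{2}$$
*The upper bound is attained by Algorithm 1 or by the public-only rule. The lower bound also holds for $\delta=0$.*

The error falls like $N^{-1/2}$ until $N\approx1/\epsilon^2$ and then levels off, up to logarithms. For $N=1$ and $m_0=0$ this is the known private rate [17]. Some restriction on $N$ is necessary: for fixed $d$ and $\gamma$, private histograms drive the error to zero as $N\to\infty$.

**Theorem 2. (Several rounds)** *There is an absolute constant $C_0$ with the following property. Let $H=(C_0RL)^{2R}$, $\gamma\le1/H$, $d\ge\gamma^{-2}$ and $0\le\delta\le c/N^3$. Then*
$$\mathcal E_R\ge cH^{1-R}\min\Big\{1,\frac1{\gamma^2H^2(m+m_0)}\Big\}.\tag{3}$$

For fixed $R$, the factor $H$ is polylogarithmic in $N$. So once $N\ge1/\epsilon^2$, the one-round rules above are nearly optimal among all $R$-round protocols.

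The case $m=1$, $m_0=0$ is local differential privacy. There, (3) shows that reaching error $\gamma$ requires $H^R\ge c/\gamma$, that is,
$$\ln(2N)\ge c\,\gamma^{-1/(2R^2)}/R .$$
In contrast, $O(\gamma^{-2})$ rounds and polynomially many sites suffice [13]. For $R=1$, a small constant error already requires $\ln(2N)\ge c\gamma^{-1/2}$.

The ceiling also applies to support vector machines on non-separable data. One non-private site attains excess hinge risk $O(\rho/\sqrt m)$ over the ball of radius $\rho$.

**Corollary 1. (Hinge loss)** *Let $\rho\ge2$, $\delta\le c/N^3$ and $d\ge H^2(m+m_0)+1$. Suppose a private $R$-round protocol outputs a vector of norm at most $\rho$. For some distribution with $\|x\|\le1$, its expected hinge risk exceeds that of the best such vector by at least*
$$cH^{2-2R}\min\big\{1,\rho/(H\sqrt{m+m_0})\big\}.$$

Given a margin, an aggregator that knows the feature distribution escapes these bounds [12]. Without a margin, small sites remain an obstacle.

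**Theorem 3. (Known feature distribution)** *Let $d\ge3$ and $\delta=0$. Consider a one-round protocol on $\mathbb R^d$ in which the aggregator, but not the sites, receives $D_0$ and the exact distribution of $x$. Over distributions on which some linear classifier has zero error, its worst-case expected error is at least*

*(a) $c\min\{1,(d-m-1)/m_0\}$ for every $N$, if $m\le d-2$;*

*(b) $c\min\{1,\ d/m_0,\ (d/m)N^{-2/d}\}$ for every $m$ and $N$.*

Thus even $2^d$ sites improve by at most a constant factor on the error $O(d/(m+m_0))$ of a non-private learner that holds $D_0$ and one site's data [18].

## 4. PROOFS

The lower bounds use Assouad's method [19]. We draw independent signs $b_1,\dots,b_r$ and show that flipping one of them barely changes what the aggregator sees.

### 4.1. The upper bound in Theorem 1

Replacing a record changes the gradient in step 2 by at most $2/m$, so it moves $f_i$ by at most $2/(\Lambda m)$. Gaussian noise is $(\epsilon,\delta)$-private when its standard deviation exceeds the sensitivity times $\sqrt{2\ln(1.25/\delta)}/\epsilon$ [4, Theorem A.1]. Hence Algorithm 1 is private.

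For accuracy we use a standard leave-one-out argument [20]. Take $m+1$ records. Let $\tilde f$ minimize the objective of step 2 summed over all of them, still with the factor $1/m$. Let $f^{(j)}$ be the minimizer without record $j$, and put $z_j=y_j\tilde f^\top x_j$. Strong convexity and $\Lambda m\ge1$ give $\|f^{(j)}-\tilde f\|\le|\ell'(z_j)|$. Since $\ell'$ is 1-Lipschitz and $\ell'^2\le2\ell$,
$$\ell(y_jf^{(j)\top}x_j)\le\ell(z_j)+\tfrac32\ell'(z_j)^2\le4\ell(z_j).$$
Comparing $\tilde f$ with $w/\gamma$ gives $\sum_j\ell(z_j)\le m\Lambda/(2\gamma^2)$. So each $f_i$ has expected loss at most $2\Lambda/\gamma^2$. By convexity, so does their average $\bar f$.

As $\ell(1/2)=1/8$, we get $\mathbb P(y\bar f^\top x\le1/2)\le16\Lambda/\gamma^2$. The averaged noise lowers $y\bar f^\top x$ by more than $1/4$ with probability at most $e^{-N/(32\sigma^2)}\le1/(2m)$. The error of Algorithm 1 is therefore at most $17\Lambda/\gamma^2$. The same argument bounds the error of the public-only rule by $4/(\gamma^2m_0)$. The smaller of the two bounds gives (2). ∎

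### 4.2. Masking

Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[-1/2,1/2)$. The first lemma says that a fixed test cannot see the high frequencies of a number $t$ that is added to a random mask $a^\top u$.

**Lemma 1.** *Let $n\ge2$ and $J\ge g+n$. Let $a,u_0,\dots,u_g$ be independent $\mathcal N(0,\tau I_J)$ vectors. Let $\mu$ be a finite signed measure on $\mathbb T$ with Fourier coefficients $\hat\mu(h)$. For every measurable $\varphi$ with values in $[0,1]$,*
$$\mathbb E_a\Big|\mathbb E_{u}\!\int\!\varphi\big((u_l,a^\top u_l)_{l=1}^g,\,u_0,\,a^\top u_0+t\bmod1\big)\,\mu(dt)\Big|\le\Big(\sum_{h\in\mathbb Z}\frac{|\hat\mu(h)|^2}{(1+8\pi^2h^2\tau^2)^{n/2}}\Big)^{1/2}.\tag{4}$$

*Proof.* Condition on $u_1,\dots,u_g$ and choose an $n$-dimensional subspace orthogonal to them. Condition also on the components of $a$ and $u_0$ orthogonal to that subspace. This fixes every $a^\top u_l$ with $l\ge1$. By Jensen's inequality, it suffices to treat $g=0$ with $a,u\in\mathbb R^n$.

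Let $\chi(a)$ be the sign of the quantity inside the absolute value. Weight the law of $a^\top u\bmod1$ by $\chi(a)$, convolve it with $\mu$, and call the resulting density $G_u$. The left side of (4) is
$$\mathbb E_u\int\varphi(u,s)G_u(s)\,ds\le\big(\mathbb E_u\|G_u\|_2^2\big)^{1/2}.$$
The Fourier coefficients of $G_u$ are $\hat\mu(h)\,\mathbb E_a\chi(a)e^{-2\pi\mathrm iha^\top u}$. With $a'$ an independent copy of $a$,
$$\mathbb E_u\big|\mathbb E_a\chi(a)e^{-2\pi\mathrm iha^\top u}\big|^2=\mathbb E\,\chi(a)\chi(a')e^{-2\pi^2h^2\tau\|a-a'\|^2}\le(1+8\pi^2h^2\tau^2)^{-n/2}.$$
Parseval's identity completes the proof. ∎

**Lemma 2.** *Let $K\ge2$ and $\theta=1/(32K^2)$. There are nodes $\omega_0,\dots,\omega_K\in[\theta,1/6]$ and weights $\lambda_l$, with $S=\sum_l|\lambda_l|\in[1,2)$, for which the following holds. For $\mu=\langle0\rangle-\sum_l\lambda_l\langle\omega_l\rangle$, $n=K$ and $\tau=1/(2K)$, the right side of (4) is at most $Ce^{-K/20}$.*

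*Proof.* Put $\omega_l=\theta+\frac18\sin^2\frac{l\pi}{2K}$. Let $\lambda_l$ be the Lagrange weights that extrapolate from these nodes to $0$. Then $\mu$ annihilates all polynomials of degree at most $K$. In particular $\sum_l\lambda_l=1$, so $S\ge1$. The sign of $\lambda_l$ is $(-1)^l$.

The map $t\mapsto1-16(t-\theta)$ sends $\omega_l$ to $\cos(l\pi/K)$ and sends $0$ to $1+1/(2K^2)\le\cosh(1/K)$. Extrapolating the Chebyshev polynomial $T_K$ gives $S=T_K(1+1/(2K^2))\le\cosh1<2$.

For $|h|\le K/8$, Taylor's theorem gives
$$|\hat\mu(h)|\le3\frac{(\pi|h|/3)^{K+1}}{(K+1)!}\le3\cdot2^{-K-1}.$$
For $|h|>K/8$, we have $|\hat\mu(h)|\le3$ and $1+2\pi^2h^2/K^2\ge1.3$. These terms contribute at most
$$9\cdot1.3^{1-K/2}\sum_h(1+2\pi^2h^2/K^2)^{-1}\le CK\,1.3^{-K/2}.$$
Adding the two parts and taking a square root proves the lemma. ∎

### 4.3. A chain of masks

Fix a sign $b$, and put $\zeta=\theta/8$ and $\eta=\zeta^R/4$. Let $U_t$ be uniform on $[t-\eta,t+\eta]$. Let $\upsilon_j$ be the uniform law of $(t_j,\dots,t_R,z)\in\mathbb T^{R+1-j}\times\{\pm1\}$.

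We define laws $\nu_j$ on the same spaces. Set $\nu_{R+1}=\langle b\rangle$, $M_{R+1}=2$, and $M_j=2/\eta$ for $j\le R$. For $j=R,\dots,1$, let $\kappa_j=1/(1+SM_{j+1})$ and
$$\nu_j=\kappa_j\Big[U_0\otimes\nu_{j+1}+\sum_lU_{\omega_l}\otimes\Big(M_{j+1}|\lambda_l|\,\upsilon_{j+1}-\lambda_l(\nu_{j+1}-\upsilon_{j+1})\Big)\Big].\tag{5}$$

By induction, $\nu_j$ is a probability law with $\nu_j\le M_j\upsilon_j$. Indeed, the inner bracket lies between $0$ and $2M_{j+1}|\lambda_l|\upsilon_{j+1}$, and it has mass $M_{j+1}|\lambda_l|$. So $\nu_j$ has mass one and density at most $\kappa_jM_{j+1}(1+2S)/(2\eta)\le2/\eta$.

Rearranging (5) gives
$$\nu_j=\alpha_j\otimes\upsilon_{j+1}+\kappa_j(\mu*U_0)\otimes(\nu_{j+1}-\upsilon_{j+1}),\tag{6}$$
where $\alpha_j$ is a probability law that does not depend on $\nu_{j+1}$.

For $1\le j\le R$, let $\nu^{(j)}$ be the law obtained in place of $\nu_1$ when the recursion is started from $\nu_{j+1}=\upsilon_{j+1}$. Put $\nu^{(R+1)}=\nu_1$. Since $\|\kappa_j\mu\|\le1$, equation (6) yields two properties for $j\le R$.

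- **(P1)** The law $\nu^{(j)}$ is the product of a law of $(t_1,\dots,t_j)$ with $\upsilon_{j+1}$. It does not depend on $b$.
- **(P2)** For $j'\ge j$, we have $\nu^{(j')}-\nu^{(j)}=\beta\otimes(\mu*U_0)\otimes\beta'$. The middle factor acts on $t_j$, and $\|\beta\|\,\|\beta'\|\le2$.

Now draw *masks* $a_1,\dots,a_R$ independently from $\mathcal N(0,I_{2K}/(2K))$. To generate a record from $Q^{(j)}$, independently draw a uniform sign $y$, vectors $u_1,\dots,u_R$ from the same Gaussian, and $(t,z)\sim\nu^{(j)}$. For every level $l\le R$, set $s_l=a_l^\top u_l+t_l\bmod1$, and let
$$X=(u_1,s_1,\dots,u_R,s_R,z).$$
The record is $(yX/\sqrt{6R},\,y)$. If $\|X\|^2>6R$, we replace it by the *dummy* record $(e_*,+1)$, where $e_*$ is a separate coordinate direction. By (P1), $Q^{(j)}$ depends on the masks only through $a_1,\dots,a_j$.

Call a draw *good* if $\|a_j\|\le2$, $\|u_j\|\le2$ and $|a_j^\top u_j|\le1/4$ for all $j$. A good draw has $\|X\|^2\le6R$. By Gaussian tail bounds, a draw fails to be good with probability at most $4Re^{-K/64}$.

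**Lemma 3.** *Given masks of norm at most 2, the good records of $Q^{(R+1)}$ have margin $\gamma_0=\zeta^R/(12\sqrt R)$.*

*Proof.* Define $w$ by
$$w^\top X=\sum_{j=1}^R\zeta^{j-1}(s_j-a_j^\top u_j)+\zeta^Rbz,$$
so that $\|w\|^2\le6$. For a good draw, $|s_j-a_j^\top u_j|\le1$, and this difference equals $t_j$ whenever $|t_j|<1/4$.

Unfolding (5) leaves two cases. In the first, all $|t_j|\le\eta$ and $z=b$, so $w^\top X\ge\zeta^R-2\eta=\zeta^R/2$. In the second, some $j$ has $\theta-\eta\le t_j<1/4$, and $|t_{j'}|\le\eta$ for all $j'<j$. Then
$$w^\top X\ge\zeta^{j-1}\theta-2\eta-2\zeta^j=6\zeta^j-\zeta^R/2\ge\zeta^R/2.$$
Dividing by $\|w\|\sqrt{6R}$ proves the lemma. ∎

### 4.4. One mask per round

**Lemma 4.** *Let $k\le K$. In a private $R$-round protocol, fix $D_0$, the shared string, and all records except at most $k$ at each site. Draw the remaining records independently from $Q^{(R+1)}$, given the masks. The laws of (masks, transcript) for $b=+1$ and $b=-1$ have total variation distance at most*
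$$CRk(2Ne^k)^Re^{-K/20}+2Nke^k\delta.$$

*Proof.* **A fixed test.** Let $\varphi\in[0,1]$ be a function of at most $k$ records. Let $j\le R$ and $j'\ge j$, and fix all masks except $a_j$. We claim that
$$\mathbb E_{a_j}\big|\mathbb E_{Q^{(j')}}\varphi-\mathbb E_{Q^{(j)}}\varphi\big|\le\xi:=Cke^{-K/20}.\tag{7}$$
Switch the records from one law to the other, one at a time. In each step, use (P2) for the switched record. Fix all variables except $a_j$, the level-$j$ vectors $u_j$ of the records, and $t_j$ of the switched record. The other records depend on $a_j$ through at most $k-1\le K$ inner products, so Lemma 1 applies with $J=2K$ and $n=K$. Convolution with $U_0$ does not increase $|\hat\mu(h)|$, so Lemma 2 gives (7).

**Bounded likelihoods.** Write $Z_i$ for the unfixed records of site $i$, and $Z^0$ for the input in which they are all dummies. The probability of a transcript prefix $T_{\le j}$ factors as $\prod_iq_i(T_{\le j}\mid Z_i)$. Here $q_i$ is the probability that site $i$ sends its part of the prefix when it receives the rest. Put $\Gamma=2e^k$.

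Fix all inputs. Let $F_i$ be the event that $q_i(T_{\le j}\mid Z_i)>\Gamma q_i(T_{\le j}\mid Z^0)$ for some $j$. Let $\mathbb P^0$ be the law of the transcript when $Z_i$ is replaced by $Z^0$. Splitting $F_i$ by the first such $j$ gives $\mathbb P(F_i)\ge\Gamma\mathbb P^0(F_i)$. Applying (1) at most $k$ times gives $\mathbb P(F_i)\le e^k\mathbb P^0(F_i)+ke^k\delta$. Hence $\mathbb P(F_i)\le2ke^k\delta$.

Let $\tilde q_i$ equal $q_i$, except that it is zero from the first round in which the defining inequality of $F_i$ holds. This removes at most $2Nke^k\delta$ of the transcript's mass. It also ensures $\tilde q_i(\cdot\mid Z_i)\le\Gamma q_i(\cdot\mid Z^0)$, and it leaves $q_i(\cdot\mid Z^0)$ unchanged.

**Induction on rounds.** A *$j$-assignment* $A$ gives each site either the input $Z^0$ or independent records from some $Q^{(j')}$ with $j'\ge j$. Given the masks, let
$$p_j^A=\prod_i\bar q_i,\qquad\bar q_i=\mathbb E\,\tilde q_i(T_{\le j}\mid Z_i).$$
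This is a sub-probability law on prefixes. Let $A^j$ be obtained from $A$ by replacing every $Q^{(j')}$ with $Q^{(j)}$. Define
$$\Delta_j=\max_A\ \mathbb E_{\rm masks}\big\|p_j^A-p_j^{A^j}\big\|_1,$$
where the maximum is over $j$-assignments. For the empty prefix, $p_0=1$ and $\Delta_0=0$.

Pass from $A$ to $A^j$ one site at a time. Suppose the step at site $i$ changes $\bar q_i$ into $\bar q_i'$. Summing out the other sites' round-$j$ messages bounds the cost of this step by
$$\mathbb E_{\rm masks}\sum_{T_{<j}}p_{j-1}^{B}(T_{<j})\,\psi(T_{<j}),\qquad\psi(T_{<j})=\frac{\sum_o|\bar q_i-\bar q_i'|(T_{<j},o)}{q_i(T_{<j}\mid Z^0)}.$$
Here $B$ is the current assignment with site $i$ given $Z^0$, the sum is over that site's round-$j$ message $o$, and $0/0=0$.

We have $\psi\le\Gamma$. For each fixed $(T_{<j},o)$, apply (7) to $\varphi=\tilde q_i/(\Gamma q_i(\cdot\mid Z^0))$. Summing over $o$ gives $\mathbb E_{a_j}\psi(T_{<j})\le\Gamma\xi$.

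Replacing $p_{j-1}^B$ by $p_{j-1}^{B^{j-1}}$ costs at most $\Gamma\Delta_{j-1}$, and the new weights do not depend on $a_j$. So each step costs at most $\Gamma(\xi+\Delta_{j-1})$. It follows that
$$\Delta_j\le N\Gamma(\xi+\Delta_{j-1}),\qquad\text{and hence}\qquad\Delta_R\le R(N\Gamma)^R\xi.$$
Finally, $Q^{(R)}$ does not depend on $b$. The triangle inequality, together with the removed mass, gives the lemma. ∎

### 4.5. Proof of Theorem 2

Take $k=\lceil\log_2(16N)\rceil$ and $K=\lceil C_1Rk\rceil$, with $C_1$ a large constant. Since $\delta\le c/N^3$, we can ensure that the bound in Lemma 4 is at most $1/16$ and that $8NkRe^{-K/64}\le1/16$. Choose $C_0$ so that $\gamma_0\ge\sqrt2/H$ and $\eta/6\ge1/H$. Then
$$\kappa:=\prod_{j=1}^R\kappa_j\ge\tfrac16H^{1-R}.$$

**The distribution.** Put
$$r=\lfloor\gamma_0^2/\gamma^2\rfloor-1\ge\frac{\gamma_0^2}{3\gamma^2},\qquad p=\min\Big\{\frac1r,\frac1{16(m+m_0)}\Big\}.$$
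Place $r$ independent copies of the chain in orthogonal blocks of coordinates. Block $v$ has its own masks and its own uniform sign $b_v$. A record comes from block $v$ with probability $p$, and is the dummy with the remaining probability $1-rp$. Within a block it is drawn from $Q^{(R+1)}$, except that draws that are not good are replaced by the dummy.

Add the unit separators from Lemma 3 and $e_*$, skipping any block that has no good draws. This shows that every resulting distribution has margin $\gamma_0/\sqrt{r+1}\ge\gamma$. Each block has at most $4RK\le\gamma_0^{-2}$ coordinates, so the total dimension is at most $\gamma^{-2}$.

**Flipping one sign.** Let $O$ consist of all masks, $D_0$, the shared string and the transcript. Fix $v$ and the other signs. With probability at least $7/8$, the set $D_0$ has no record from block $v$ and each site has at most $k$. This uses $m_0p\le1/16$ and $N(emp/k)^k\le1/16$.

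On this event, condition on the shared string, the other masks, the positions of the block-$v$ records, and all other records. None of these depends on $b_v$ or on the masks of block $v$. Undoing the replacement of draws that are not good costs at most $8NkRe^{-K/64}$ over the two values of $b_v$. Lemma 4 then applies. So the laws of $O$ for $b_v=\pm1$ have TV at most $1/8+1/16+1/16=1/4$.

**Conflicting labels.** Let $x^+$ be the point $X/\sqrt{6R}$ in block $v$, built from Gaussian $u$, from $t$ uniform on $[-\eta,\eta]^R$, and from $z=+1$. The law $\nu_1$ has a component $U_0^{\otimes R}\otimes\langle b_v\rangle$ of weight $\kappa$.

If $b_v=+1$, this component with $y=+1$ gives good points distributed as $x^+$, with label $+1$. If $b_v=-1$, the same component with $y=-1$ gives the same points with label $-1$. To see this, substitute $(u,t)\mapsto(-u,-t)$, which preserves both the law and goodness.

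Let $G(O)\in[0,1]$ be the probability that $x^+$ is good and is classified as $-1$. The two expected errors on block $v$ sum to at least
$$\frac{p\kappa}2\Big(\mathbb E_+G+\mathbb P(\text{good})-\mathbb E_-G\Big)\ge\frac{p\kappa}2\Big(\frac34-\frac14\Big).$$
Averaging over signs and masks and summing over $v$ gives expected error at least $rp\kappa/8$. Some fixed choice of signs and masks attains this value, which proves (3). ∎

### 4.6. The lower bound in Theorem 1

If $\epsilon\sqrt N\ge1$, apply Theorem 2 with $R=1$. Otherwise let
$$r=\lfloor\gamma^{-2}\rfloor-1,\qquad p=\min\Big\{\frac1r,\frac1{16m_0},\frac1{40m\epsilon\sqrt N}\Big\}.$$
Give mass $p$ to each of the records $(e_v,b_v)$, $v\le r$, and the rest to the dummy. This distribution has margin $\gamma$.

Write $\mathsf h^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. For $\alpha\ge\beta\ge0$,
$$(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-e^\epsilon\beta)_++(e^{\epsilon/2}-1)^2\beta.$$
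So changing one record moves a site's message by $\mathsf h^2\le2\delta+\epsilon^2\le3\epsilon^2$.

Flipping $b_v$ changes a Binomial$(m,p)$ number of records at each site. Condition on the shared string and on a set $D_0$ that avoids $e_v$, which it does with probability at least $15/16$. The distance $\mathsf h$ satisfies the triangle inequality, and $\mathsf h^2$ is convex and subadditive over independent messages. Therefore the transcript moves by
$$\mathsf h^2\le3N\epsilon^2(mp+m^2p^2)\le0.08.$$
Since $\mathrm{TV}\le\mathsf h$, the total distance is at most $1/2$. The average error is thus at least $rp/4\ge c\min\{1,1/(\gamma^2n_{\rm eff})\}$. ∎

### 4.7. Proof of Corollary 1

Apply Theorem 2 in dimension $d-1$ with $\gamma=1/(H\sqrt{m+m_0})$. Every private protocol then has expected error at least $\alpha=cH^{1-R}$ on some distribution with margin $\gamma$. Put $q=\alpha/4$.

Independently replace each record $(x,y)$ by $((1,yx)/\sqrt2,\,+1)$ with probability $1-q$, and by $((1,0)/\sqrt2,\,-1)$ otherwise. Run the given protocol on the new records. From its output $f=(\sqrt2\,s,f')$, return $f'$. This is a private protocol, so for some distribution $\mathrm e(f')\ge2q$ with probability at least $\alpha/2$.

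On that event, the hinge risk of $f$ is at least
$$(1-q)\,2q\,(1-s)_++q(1+s)_+\ge2q.$$
Let $\beta=\min\{1,\rho\gamma/2\}$. The vector $\sqrt2\,(1-\beta,\ \beta w/\gamma)$ has norm at most $\rho$ and hinge risk $q(2-\beta)$. The excess risk is never negative, so its expectation is at least $\alpha q\beta/2$. ∎

### 4.8. Proof of Theorem 3

Write $d=J+r$ with $J\ge2$ and $r\ge1$. Let the $r\times J$ matrix $A$ have independent $\mathcal N(0,\tau I_J)$ rows $a_v$, and let $b$ be a uniform sign vector. The parameters $p$, $\tau$ and $\eta<1/4$ are chosen below.

With probability $1-p$, a record is $(0,-1)$. Otherwise it is *hard*. It then has a uniform type $v\le r$, a uniform label $y$, and features
$$x=y\,(u,\ Au+\eta b_ve_v),\qquad u\sim\mathcal N(0,\tau I_J).$$
The classifier $(-A^\top b,\,b)$ has zero error. The law of $x$ depends on $A$ but not on $b$, and we give $A$ to the aggregator.

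For (a), take $J=m+1$ and $p=\min\{1,r/(16m_0)\}$. For (b), take $J=\lceil d/2\rceil$ and
$$p=\min\Big\{1,\ \frac r{16m_0},\ \frac J{em}(16N)^{-1/J}\Big\}.$$
Fix $v$. In both cases, with probability at least $7/8$, the set $D_0$ has no record of type $v$ and each site has at most $J-1$ hard records. Condition on the shared string and on record types for which this holds.

In the private records of type $v$, reduce $a_v^\top u+\eta b_v$ modulo 1. For small enough $\tau$, this alters some record with probability at most $1/32$, under either value of $b_v$.

Divide the probability of a site's message by $e^J$ times its probability when all hard records are replaced by $(0,-1)$. By pure privacy, the result lies in $[0,1]$. Switch the type-$v$ records from $b_v=+1$ to $b_v=-1$ one at a time. At each step apply Lemma 1 with $g\le J-2$, $n=2$ and $\mu=\langle\eta\rangle-\langle-\eta\rangle$. Given $A$, the messages and $D_0$ are independent, so the total cost in TV is at most
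$$NJe^J\Big(\sum_{h}\frac{4\sin^2(2\pi h\eta)}{1+8\pi^2h^2\tau^2}\Big)^{1/2}.$$
By dominated convergence, this is below $1/16$ for small enough $\eta$.

Flipping $b_v$ therefore moves the aggregator's view by at most $1/4$ in TV. It also reverses the label of every point of type $v$. The average error is at least $3p/8$, which gives both bounds. ∎

## 5. CONCLUSION AND FUTURE WORK

We have determined, up to logarithmic factors and in the stated parameter range, the worst-case error of private linear classification with a fixed number of rounds once $N\ge1/\epsilon^2$, and with one round for smaller $N$ as well. What matters is the size of a site and the size of the public set. Additional sites serve mainly to cancel privacy noise. This does not contradict the empirical success of data-weighted aggregation [1]. It shows that any polynomial advantage over tuned averaging and the public-only rule must come from structure beyond a margin.

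Several questions remain open. We do not know the correct power of $\log N$ in (2). For $R\ge2$, the bound (3) is at most of order $H^{1-R}$, so it does not rule out reaching a constant error in a few rounds. Its dependence on $R$ is also probably not tight. Finally, it would be useful to identify distributional assumptions under which the feature method provably benefits from the pooled sample size.

## 6. REFERENCES

[1] L. Xie, S. Plis, and A. D. Sarwate, "Data-weighted ensemble learning for privacy-preserving distributed learning," in *ICASSP*, 2016.

[2] A. D. Sarwate, S. M. Plis, J. A. Turner, M. R. Arbabshirani, and V. D. Calhoun, "Sharing privacy-sensitive access to neuroimaging and genetics data: a review and preliminary validation," *Frontiers in Neuroinformatics*, vol. 8, 2014.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

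[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

[5] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *JMLR*, vol. 12, 2011.

[6] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *JMLR*, vol. 14, 2013.

[7] P. Tepavčević, D. Jakovetić, and M. Savić, "One-shot distributed learning via weighted averaging with server-side information," arXiv:2611.04700, 2026.

[8] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: optimal algorithms for convex losses," in *ICLR*, 2023.

[9] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656, 2026.

[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NIPS*, 2015.

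[11] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited," in *ICML*, 2024.

[12] A. Daniely and V. Feldman, "Locally private learning without interaction requires separation," in *NeurIPS*, 2019.

[13] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *STOC*, 2020.

[14] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?," *SIAM Journal on Computing*, vol. 40, 2011.

[15] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[16] M. Pathak, S. Rane, and B. Raj, "Multiparty differential privacy via aggregation of locally trained classifiers," in *NIPS*, 2010.

[17] H. L. Nguyen, J. Ullman, and L. Zakynthinou, "Efficient private algorithms for learning large-margin halfspaces," in *ALT*, 2020.

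[18] S. Hanneke, "The optimal sample complexity of PAC learning," *JMLR*, vol. 17, 2016.

[19] B. Yu, "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam*, Springer, 1997.

[20] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Computation*, vol. 15, 2003.
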